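\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ROPT}{RPOPT}
\DeclareMathOperator{\rad}{rad}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{Random projection with a one-bit dual certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Xu showed that Gaussian aggregation of the linear constraints of a
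convex program approximately preserves its dual bound, even when the
constraints are inequalities. We give a short, self-contained proof. The dual
certificate puts equal weight on the projected constraints at which the
projected optimal multiplier is positive, and no weight on the others. Because
the weights are bounded, the error is a sub-Gaussian linear process, and the
most basic chaining argument controls it. One proof covers both equalities and
inequalities. For inequalities it also improves the guarantee, by removing the
$\gamma_1$-functional and the $\ell_1$-norm of the multiplier.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $S\subseteq\R^n$ be nonempty, closed and convex, let $f:\R^n\to\R$ be
convex, and let $A\in\R^{m\times n}$ and $\bv\in\R^m$. We study the programs
\begin{equation}
\label{eq:original}
\begin{aligned}
\OPT_{=}&:=\inf\{f(\xv): A\xv=\bv,\ \xv\in S\},\\
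\OPT_{\leq}&:=\inf\{f(\xv): A\xv\leq\bv,\ \xv\in S\}.
\end{aligned}
\end{equation}
Random projection compresses the $m$ linear constraints into $k$ by means of a
matrix $G\in\R^{k\times m}$ with independent $N(0,1/k)$ entries:
\begin{equation}
\label{eq:projected}
\begin{aligned}
\ROPT_{=}(k)&:=\inf\{f(\xv): GA\xv=G\bv,\ \xv\in S\},\\
\ROPT_{\leq}(k)&:=\inf\{f(\xv): GA\xv\leq G\bv,\ \xv\in S\}.
\end{aligned}
\end{equation}
An infeasible program has value $+\infty$. The question is how far the optimal
value can drop when \eqref{eq:original} is replaced by \eqref{eq:projected}.

For linear programs with equality constraints, Vu et al.~\cite{vu} bound this
drop using the Johnson--Lindenstrauss lemma, and Liberti et al.~\cite{liberti}
treat conic programs. Inequalities are more delicate, since a combination of
valid inequalities with coefficients of both signs need not be valid. Poirion
et al.~\cite{poirion} avoid this issue by using a nonnegative random matrix.

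Dey and Xu~\cite{deyxu} discovered that the dual bound survives even with the
signed matrix $G$. Assume strong duality, let $\lambda_\star$ be an optimal
multiplier of the program in question, and put
\[
R:=\rad(AS)+\norm{\bv}_2 .
\]
The radius $\rad$ and the chaining functionals $\gamma_p$ are recalled in
Section~\ref{sec:prelim}. Their main result \cite[Theorem~3.4]{deyxu} states
that, for every $u\geq1$, with probability at least $1-Ce^{-cu}$,
\begin{equation}
\label{eq:dx_ineq}
\OPT_{\leq}-\ROPT_{\leq}(k)
\leq C\bigl(\norm{\lambda_\star}_1+\norm{\lambda_\star}_2\bigr)
\left[\frac{\gamma_2(AS)+R\sqrt u}{\sqrt k}
+\frac{\gamma_1(AS)+Ru}{k}\right],
\end{equation}
where $C,c>0$ are universal. By a separate argument
\cite[Theorem~3.2]{deyxu}, they obtain, with the same probability,
\begin{equation}
\label{eq:dx_eq}
0\leq\OPT_{=}-\ROPT_{=}(k)
\leq C\norm{\lambda_\star}_2
\left(\frac1{\sqrt k}+\frac{\sqrt u}{k}\right)
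\bigl[\gamma_2(AS)+R\sqrt u\bigr].
\end{equation}

In this paper, we show by a single short argument that in either case, with
probability at least $1-e^{-u}$, the drop is at most
\begin{equation}
\label{eq:eps}
\epsilon(k,u):=41\,\norm{\lambda_\star}_2\,
\frac{\gamma_2(AS)+R\sqrt u}{\sqrt k}.
\end{equation}
This implies \eqref{eq:dx_ineq} and \eqref{eq:dx_eq} for all $k$ and all
$u\geq1$, and it can be much smaller than \eqref{eq:dx_ineq}. For instance, let
$AS$ be the standard simplex in $\R^m$, let $\norm{\bv}_2\leq1$, and let
$\lambda_\star$ be a unit vector with equal entries. For fixed $u$, the bound
\eqref{eq:eps} has order $\sqrt{(\log m)/k}$, while \eqref{eq:dx_ineq} has
order at least $\sqrt{(m\log m)/k}$.

We keep the strategy of \cite{deyxu}, which is to apply weak duality with a
nonnegative vector $\yv$ satisfying $\E\, G^\top\yv=\lambda_\star$. The
simplification comes from the choice of $\yv$. The certificates in
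\cite{deyxu} have unbounded entries, so their errors are sums of products of
two sub-Gaussian variables. We take a fixed multiple of the $0/1$ vector that
marks the positive coordinates of $G\lambda_\star$. Each summand is then a
Gaussian variable that is either kept or replaced by zero, and sub-exponential
variables never appear. Table~\ref{tab:compare} compares the arguments. The one
chaining estimate we need is proved in the appendix from the definition of
$\gamma_2$.

\begin{table}[ht]
\centering
\caption{Three dual certificates and the tools used to analyze them. Here $G^+$
is the entrywise positive part of $G$.}
\label{tab:compare}
\smallskip
\begin{tabular}{llp{5.4cm}l}
\toprule
Certificate & Constraints & Tools & Reference\\
\midrule
$G\lambda_\star$ & $=$ &
conditioning, Bernstein's inequality, Gaussian comparison and concentration,
Gaussian chaining & \cite{deyxu}\\[1.5mm]
$2G^+\lambda_\star$ & $\leq$ &
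Orlicz norms of products, Bernstein's inequality, mixed-tail chaining &
\cite{deyxu}\\[1.5mm]
$\sqrt{2\pi/k}\,\norm{\lambda_\star}_2\,\mathbf 1_{\{G\lambda_\star>0\}}$ &
both & sub-Gaussian chaining & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

The certificate is borrowed from one-bit compressed sensing. Plan and
Vershynin~\cite{plan} estimate a unit vector $q$ from Gaussian vectors $\phi_i$
through the sum $\sum_i\operatorname{sign}(\iprod{\phi_i}{q})\phi_i$, whose
mean is parallel to $q$. They also bound its deviation uniformly over a set
\cite[Proposition~4.2]{plan}. Lemma~\ref{lem:certificate} below is a $0/1$
version of that estimate, with a direct proof. Our contribution is the
observation that such an estimator is a feasible dual solution of
\eqref{eq:projected}. Processes with unbounded weights are treated in general
by Mendelson~\cite{mendelson}, through a more elaborate chaining argument that
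we do not need.

Section~\ref{sec:prelim} fixes notation, states the chaining estimate and
defines the certificate. Section~\ref{sec:guarantees} proves the guarantees,
and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and notation}
\label{sec:prelim}

For a nonempty set $T\subseteq\R^m$, we write
$\rad(T):=\sup_{\tv\in T}\norm{\tv}_2$, and $d(\tv,T)$ is the Euclidean
distance from $\tv$ to $T$. The rows of $G$ are written as
$\phi_i^\top/\sqrt k$, so that $\phi_1,\dots,\phi_k$ are independent
$N(\mathbf 0,I_m)$ vectors.

\subsection{Sub-Gaussian vectors and generic chaining}

Subsets $T_0,T_1,\ldots$ of $T$ form an \emph{admissible sequence} if $|T_0|=1$
and $1\leq|T_j|\leq2^{2^j}$ for all $j$. The Euclidean chaining functionals are
\[
\gamma_p(T):=\inf_{(T_j)}\ \sup_{\tv\in T}\ \sum_{j\geq0}2^{j/p}\,d(\tv,T_j),
\]
with the infimum over admissible sequences. They do not change when $T$ is
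translated. We use only $p=2$.

The next lemma is the elementary upper bound of generic chaining
\cite{talagrand}, with a tail estimate as in \cite[Theorem~3.2]{dirksen}. Its
proof is one union bound and is given in Appendix~\ref{app:chaining}.

\begin{lem}
\label{lem:chaining}
Let $\zv$ be a random vector in $\R^m$ such that
\begin{equation}
\label{eq:subgaussian}
\E\, e^{\iprod{\zv}{\vv}}\leq e^{\norm{\vv}_2^2/2}
\qquad\text{for all }\vv\in\R^m .
\end{equation}
Let $T\subseteq\R^m$ be nonempty and bounded, and let $u\geq1$. With
probability at least $1-e^{-u}$,
\[
\sup_{\tv\in T}\iprod{\zv}{\tv}\leq8\bigl[\gamma_2(T)+\rad(T)\sqrt u\bigr].
\]
\end{lem}

\subsection{A one-bit dual certificate}

At a point with residual $\tv=A\xv-\bv$, the original Lagrangian with
multiplier $\lambda$ exceeds the projected Lagrangian with multiplier $\yv$ by
$\iprod{\lambda-G^\top\yv}{\tv}$. We therefore want a nonnegative combination
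$G^\top\yv$ of the rows of $G$ that imitates $\lambda$. A natural candidate is
the sum of the rows that make an acute angle with $\lambda$, suitably scaled.
For $\lambda\in\R^m$, define $\yv(\lambda)\in\R^k_+$ by
\begin{equation}
\label{eq:certificate}
\yv(\lambda):=\sqrt{\frac{2\pi}{k}}\,\norm{\lambda}_2\,(\xi_1,\dots,\xi_k)^\top,
\qquad
\xi_i:=\mathbf 1_{\{\iprod{\phi_i}{\lambda}>0\}} .
\end{equation}
This vector is nonnegative whatever the signs of the entries of $\lambda$.

\section{Guarantees from the one-bit certificate}
\label{sec:guarantees}

Let $\OPT$ stand for $\OPT_{=}$ or $\OPT_{\leq}$, according to the case. As in
\cite{deyxu}, we assume strong duality with an optimal multiplier
$\lambda_\star$, which gives
\begin{equation}
\label{eq:duality}
f(\xv)+\iprod{\lambda_\star}{A\xv-\bv}\geq\OPT
\qquad\text{for all }\xv\in S .
\end{equation}
We may take $AS$ to be bounded, since otherwise $R=\infty$ and the error bounds
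are vacuous.

\subsection{Preservation of the dual certificate}

\begin{lem}
\label{lem:certificate}
Let $\lambda\in\R^m$, let $T\subseteq\R^m$ be nonempty and bounded, and let
$u\geq1$. With probability at least $1-e^{-u}$,
\[
\sup_{\tv\in T}\iprod{\lambda-G^\top\yv(\lambda)}{\tv}
\leq41\,\norm{\lambda}_2\,\frac{\gamma_2(T)+\rad(T)\sqrt u}{\sqrt k}.
\]
\end{lem}

\begin{proof}
Both sides vanish at $\lambda=\mathbf 0$ and are positively homogeneous in
$\lambda$, so let $\norm{\lambda}_2=1$. The component of $\phi_i$ orthogonal to
$\lambda$ is centered and independent of $\iprod{\phi_i}{\lambda}\sim N(0,1)$,
and hence of $\xi_i$. Therefore
\[
\E[\xi_i\phi_i]=\E\bigl[\max\{\iprod{\phi_i}{\lambda},0\}\bigr]\,\lambda
=\frac{\lambda}{\sqrt{2\pi}} .
\]
Since $G^\top\yv(\lambda)=\frac{\sqrt{2\pi}}{k}\sum_i\xi_i\phi_i$, it follows
that
\[
\lambda-G^\top\yv(\lambda)=\sqrt{\frac{8\pi}{k}}\;\zv,
\qquad
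\zv:=\frac1{2\sqrt k}\sum_{i=1}^k\bigl(\E[\xi_i\phi_i]-\xi_i\phi_i\bigr).
\]

We check that $\zv$ satisfies \eqref{eq:subgaussian}. Fix $i$ and
$\wv\in\R^m$, put $Y:=\xi_i\iprod{\phi_i}{\wv}$, and let $Y'$ be an independent
copy of $Y$. Then
\[
\E\, e^{\E Y-Y}
\leq\E\, e^{Y'-Y}
=\E\cosh(Y'-Y)
\leq\E\cosh(2Y)
\leq\E\cosh\bigl(2\iprod{\phi_i}{\wv}\bigr)
=e^{2\norm{\wv}_2^2}.
\]
The first three steps are the usual symmetrization. They use, in order,
Jensen's inequality, the symmetry of $Y'-Y$, and the convexity bound
$\cosh(a-b)\leq\frac12(\cosh2a+\cosh2b)$. The fourth step holds pointwise,
because $\xi_i\in\{0,1\}$. Taking $\wv=\vv/(2\sqrt k)$ and multiplying over the
$k$ independent rows gives \eqref{eq:subgaussian}. The claim now follows from
Lemma~\ref{lem:chaining}, as $8\sqrt{8\pi}<41$.
\end{proof}

\subsection{Preservation of dual bounds for equalities and inequalities}

\begin{thm}
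\label{thm:main}
Take either program in \eqref{eq:original}, assume that it satisfies strong
duality with optimal multiplier $\lambda_\star$, and define $\epsilon(k,u)$ by
\eqref{eq:eps}. For all $k\geq1$ and $u\geq1$, with probability at least
$1-e^{-u}$,
\begin{align*}
\OPT_{=}-\epsilon(k,u)&\leq\ROPT_{=}(k)\leq\OPT_{=}
&&\text{in the equality case},\\
\OPT_{\leq}-\epsilon(k,u)&\leq\ROPT_{\leq}(k)
&&\text{in the inequality case}.
\end{align*}
\end{thm}

\begin{proof}
Let $\yv:=\yv(\lambda_\star)$ and $T:=AS-\bv$, so that
$\gamma_2(T)=\gamma_2(AS)$ and $\rad(T)\leq R$. By \eqref{eq:duality} and
Lemma~\ref{lem:certificate}, with probability at least $1-e^{-u}$, every
$\xv\in S$ satisfies
\begin{align*}
f(\xv)+\iprod{\yv}{GA\xv-G\bv}
&=f(\xv)+\iprod{\lambda_\star}{A\xv-\bv}
-\iprod{\lambda_\star-G^\top\yv}{A\xv-\bv}\\
&\geq\OPT-\epsilon(k,u).
\end{align*}
In both cases, a feasible point of the projected program has
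$GA\xv\leq G\bv$. Since $\yv\geq\mathbf 0$, the left-hand side at such a point
is at most $f(\xv)$. This proves the two lower bounds. Finally,
$\ROPT_{=}(k)\leq\OPT_{=}$ because $A\xv=\bv$ implies $GA\xv=G\bv$.
\end{proof}

\begin{rem}
Suppose that $S$ is the closed convex hull of a set $V$, for example a polytope
with vertex set $V$. A linear function has the same supremum over $AS-\bv$ as
over $AV-\bv$. We may thus take $T=AV-\bv$ in the proof, which replaces
$\gamma_2(AS)$ by $\gamma_2(AV)$ in \eqref{eq:eps}. This recovers the
refinement in \cite[Remark~3.5]{deyxu}, without requiring $f$ to be linear.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

The dual bound of a randomly projected program is certified by a single
inequality, namely the sum of the projected constraints $i$ with
$(G\lambda_\star)_i>0$. Analyzing it takes one Gaussian mean, one estimate of
a moment generating function, and the basic chaining bound. Equalities and
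inequalities obey the same error bound, so the additional terms in
\eqref{eq:dx_ineq} are not a cost of projecting inequalities.

Our argument concerns the dual side only. The projected inequality system can
still be infeasible, and we do not address the question raised in
\cite{deyxu} of when both bounds can be preserved with vanishing error.

\appendix

\section{Remaining proof}
\label{app:chaining}

The argument below is Talagrand's \cite{talagrand}. As in \cite{dirksen}, the
chain starts at a level that depends on $u$.

\begin{proof}[Proof of Lemma~\ref{lem:chaining}]
Markov's inequality and \eqref{eq:subgaussian} give
$\P(\iprod{\zv}{\vv}>s\norm{\vv}_2)\leq e^{-s^2/2}$ for all $\vv\in\R^m$ and
$s\geq0$. We may assume $\gamma_2(T)<\infty$. Fix an admissible sequence with
\[
\Gamma:=\sup_{\tv\in T}\sum_{j\geq0}2^{j/2}d(\tv,T_j)<\infty,
\]
and let $\pi_j(\tv)$ be a point of $T_j$ nearest to $\tv$, so that
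$\pi_j(\tv)\to\tv$ for each $\tv\in T$. Let $\ell\geq0$ be the integer with
$u\leq2^\ell<2u$. Then $\tv=\sum_{j\geq\ell}\delta_j(\tv)$, where
\[
\delta_\ell(\tv):=\pi_\ell(\tv),
\qquad
\delta_j(\tv):=\pi_j(\tv)-\pi_{j-1}(\tv)\quad(j>\ell).
\]
As $\tv$ ranges over $T$, the vector $\delta_j(\tv)$ takes at most $4^{2^j}$
values. By a union bound, the event
\[
\iprod{\zv}{\delta_j(\tv)}\leq3\cdot2^{j/2}\norm{\delta_j(\tv)}_2
\qquad\text{for all }j\geq\ell\text{ and }\tv\in T
\]
fails with probability at most
\[
\sum_{j\geq\ell}\bigl(4e^{-9/2}\bigr)^{2^j}
\leq\sum_{j\geq\ell}(2e)^{-2^j}
\leq e^{-u}\sum_{j\geq0}2^{-2^j}
\leq e^{-u}.
\]
When it holds, every $\tv\in T$ satisfies
\begin{align*}
\iprod{\zv}{\tv}
&\leq3\cdot2^{\ell/2}\rad(T)
+3\sum_{j>\ell}2^{j/2}\bigl[d(\tv,T_j)+d(\tv,T_{j-1})\bigr]\\
&\leq3\sqrt{2u}\,\rad(T)+3(1+\sqrt2)\,\Gamma
\ \leq\ 8\bigl[\Gamma+\rad(T)\sqrt u\bigr].
\end{align*}
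Letting $\Gamma$ decrease to $\gamma_2(T)$ and using continuity of probability
finishes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{deyxu}
S.~S. Dey and J.~Xu.
Random projection with linear equalities and inequalities.
arXiv:2610.09324, 2026.

\bibitem{dirksen}
S.~Dirksen.
Tail bounds via generic chaining.
\emph{Electronic Journal of Probability}, 20(53):1--29, 2015.

\bibitem{liberti}
L.~Liberti, P.-L. Poirion, and K.~Vu.
Random projections for conic programs.
\emph{Linear Algebra and its Applications}, 626:204--220, 2021.

\bibitem{mendelson}
S.~Mendelson.
Upper bounds on product and multiplier empirical processes.
\emph{Stochastic Processes and their Applications}, 126(12):3652--3680, 2016.

\bibitem{plan}
Y.~Plan and R.~Vershynin.
Robust 1-bit compressed sensing and sparse logistic regression: a convex
programming approach.
\emph{IEEE Transactions on Information Theory}, 59(1):482--494, 2013.
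arXiv:1202.1212.

\bibitem{poirion}
P.-L. Poirion, B.~F. Louren\c{c}o, and A.~Takeda.
Random projections of linear and semidefinite problems with linear
inequalities.
\emph{Linear Algebra and its Applications}, 664:24--60, 2023.

\bibitem{talagrand}
M.~Talagrand.
\emph{The Generic Chaining}.
Springer, 2005.

\bibitem{vu}
K.~Vu, P.-L. Poirion, and L.~Liberti.
Random projections for linear programming.
\emph{Mathematics of Operations Research}, 43(4):1051--1071, 2018.

\end{thebibliography}

\end{document}
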